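# The Limits of Inertia in Better Response Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal and Martínez seek distributionally robust Nash equilibria with a constant-step better response dynamics that has a one-step inertial term, and they propose to study more general inertial terms. We determine how much such terms can reduce the steady-state error. The games have an $m$-strongly monotone, $L$-Lipschitz pseudogradient, with $m<L$, and compact convex strategy sets of arbitrary dimension. The agents share a small step size $\alpha$. Each is pulled toward its own last $k$ strategies with nonnegative weights, subject to a size condition that keeps the inertia from dominating the gradient. Let $p=\frac2\pi\arcsin(m/L)$. Relative to the squared diameter, the best worst-case mean-square error has order $(\alpha\log 2k)^p/k^{1-p}$ when $\alpha k\log 2k\le1$. For all larger $k$, including unbounded memory, it has order $\alpha\log(1/\alpha)$. The constants depend only on $L/m$. The lower bound comes from a periodic orbit of a two-agent quadratic game that is followed under every such choice of weights, even an adaptive one. Explicit constant weights attain the bound with a geometrically decaying transient.

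## 1 Introduction

In a better response dynamics of Frank–Wolfe type, each agent maximizes a linear function over its strategy set and moves a fraction $\alpha$ of the way to the maximizer. Such updates avoid projections, but with a constant step they generally keep oscillating around the equilibrium. Mandal and Martínez [1] add a term that pulls each agent toward its previous strategy. For games with *amicable supergradients*, they state an ultimate bound in terms of a comparison function of the parameters. They close by proposing more general inertial terms as a way to treat more games. We ask what the best such term can achieve in strongly monotone games.

**Literature review.** Without inertia, the update is Hammond's generalized fictitious play [2]. Gidel, Jebara and Lacoste-Julien [3] analyze it for saddle point problems under weak coupling or on strongly convex sets. Chen, Kizilkale and Arcak [4] prove input-to-state stability in continuous time. Hough [5] proves convergence for monotone $C^1$ operators with vanishing, nonsummable steps, and Harks [6] obtains rates on polytopes. The scheme in [7] uses Frank–Wolfe as an inner oracle and lies outside the class studied here.

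It is already known that the dimension-free exponent of the inertia-free iteration depends on the condition number. The paper [8] reports, from a companion work, a worst-case distance of order $Dt^{-\rho(L)}$ after $t$ steps, for $1$-strongly monotone, $L$-Lipschitz operators on sets of diameter $D$. Our case $k=1$ is a constant-step counterpart of that statement, and we do not claim the phenomenon as new. Our subject is the dependence on the inertial term, for which we know of no earlier sharp bound.

The upper bound uses the multipliers of O'Shea and of Zames and Falb [9,10]. It also uses the classical fact, due to Beurling and Deny, that contractions operate on Dirichlet forms. Periodic counterexamples dual to such multipliers appear in [11,12], and cycles built on roots of unity appear in [13]. Those constructions target a given linear system, whereas our orbit must work for a whole family of feedback laws.

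**Contributions.** We consider strongly monotone Lipschitz games and a common step size.

1. We construct a periodic orbit that no admissible inertia of depth $k$ can break. The weights may depend on the agent, the time and the entire history.
2. We design constant weights that match this bound, including its logarithmic factors. Their transient decays like $(1-\alpha)^t$, and they tolerate errors in the gradients.
3. We deduce the exact order of the trade-off between step size and memory. For example, when $L=2m$, every fixed depth leaves a mean-square error of order $\alpha^{1/3}$. A depth of order $1/(\alpha\log(1/\alpha))$ reduces it to $\alpha\log(1/\alpha)$, and more memory gains only a constant factor.

Section 2 collects the tools and Section 3 formulates the problem. Sections 4 and 5 prove the lower and upper bounds. Section 6 combines them and treats the original algorithm and nonsmooth utilities. Section 7 concludes. Two auxiliary proofs are in the Appendix.

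## 2 Preliminaries

### 2.1 Notations

Fix $0<m<L$ and $\alpha\in(0,1/2]$. Put
$$\theta=\arccos\frac mL,\qquad \ell=L\sin\theta,\qquad \beta=\frac{2\theta}\pi,\qquad p=1-\beta,\qquad q=1-\alpha .$$
Positive constants $c,C$ depend only on $L/m$ and may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$. Norms are Euclidean, and complex inner products are linear in the first argument.

Let $H_n=\sum_{j=1}^n1/j$ and $\Lambda=\Lambda_k=1+\lfloor\log_2k\rfloor$. An integer is *dyadic* if it belongs to $\{1,2,4,\dots\}$. We abbreviate $\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$ to $\int f$.

### 2.2 Trigonometric sums

We use the classical bound [14]
$$\Big|\sum_{j=1}^n\frac{\sin j\omega}{j}\Big|\le2\qquad(n\ge1,\ \omega\in\mathbb R).\tag{1}$$
The one-sided Fejér polynomial $\Phi_n(X)=\frac12+\sum_{l=1}^{n-1}(1-l/n)X^l$ satisfies $\Phi_n(1)=n/2$ and
$$\operatorname{Re}\Phi_n(e^{\mathrm i\omega})=\frac{\sin^2(n\omega/2)}{2n\sin^2(\omega/2)},\qquad \operatorname{Im}\Phi_n(e^{\mathrm i\omega})=\frac{n\sin\omega-\sin n\omega}{4n\sin^2(\omega/2)}.\tag{2}$$
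The real part is nonnegative, and it is at least $2n/\pi^2$ when $n|\omega|\le\pi$. The imaginary part is nonnegative on $[0,\pi]$.

### 2.3 Multipliers

A *multiplier* is a complete Bernstein function that vanishes at zero. That is,
$$M(\zeta)=b\zeta+\int_{(0,\infty)}\frac{\zeta}{\zeta+r}\,\mu(dr),\qquad \operatorname{Re}\zeta>0,$$
with $b\ge0$, $\mu\ge0$ and $M(1)<\infty$. Thus $\operatorname{Re}M\ge0$ and $\operatorname{Im}M\cdot\operatorname{Im}\zeta\ge0$. Expanding the integrand in a geometric series gives
$$M(1-X)=\sum_{j\ge1}a_j(1-X^j),\qquad a_1\ge a_2\ge\dots\ge0,\qquad \sum_ja_j=M(1).\tag{3}$$

We use three facts from [15, Chapters 2 and 7]:

- Positive combinations of the powers $\zeta^{-a}$, $0<a\le1$, are Stieltjes functions.
- The reciprocal of a nonzero Stieltjes function is a complete Bernstein function.
- Complete Bernstein functions are closed under composition.

## 3 Problem Formulation

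Agent $i\in\{1,\dots,n\}$ chooses $s_i$ in a nonempty compact convex subset $\mathcal S_i$ of a Euclidean space. Its utility $U_i$ is concave in $s_i$. The product $\mathcal S=\prod_i\mathcal S_i$ has diameter $D>0$.

In [1], $U_i$ is a worst-case expectation over a Wasserstein ball. Every game below has that form: adding to $U_i$ a Lipschitz function of the random variable alone shifts the robust utility by a constant.

**Standing Assumption 3.1 (Strong monotonicity).** The pseudogradient $v=(\nabla_{s_i}U_i)_i$ exists, and for all $s,s'\in\mathcal S$,
$$\langle v(s)-v(s'),s-s'\rangle\le-m\|s-s'\|^2,\qquad\|v(s)-v(s')\|\le L\|s-s'\|.$$

There is then a unique Nash equilibrium $s^\star$, characterized by $\langle v(s^\star),s-s^\star\rangle\le0$ on $\mathcal S$.

**Definition 3.2 (Dynamics with inertia of depth $k$).** Let $1\le k\le\infty$, and set $s(t)=s(0)\in\mathcal S$ for $t<0$. For $t\ge0$,
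$$\begin{aligned}
\phi_i(t)&=v_i(s(t))+e_i(t)-\sum_{j=1}^k\gamma_{i,j}(t)\,[s_i(t)-s_i(t-j)],\\
\sigma_i(t)&\in\arg\max_{x\in\mathcal S_i}\langle\phi_i(t),x\rangle,\\
s(t+1)&=qs(t)+\alpha\sigma(t).
\end{aligned}\tag{4}$$
The error $e$ is zero unless stated otherwise. The weights are *admissible* if, for all $i$ and $t$,
$$\gamma_{i,j}(t)\ge0,\qquad\sum_{j=1}^k\min\{\alpha j,1\}\,\gamma_{i,j}(t)\le\frac m{20}.\tag{5}$$

The centralized algorithm of [1] with a common step is the case $k=1$, $\gamma_{i,1}=1/(\mu_i\lambda_i)$, where $\mu_i$ and $\lambda_i$ are its gains. Since $\|s(t)-s(t-j)\|\le\min\{\alpha j,1\}D$, condition (5) keeps the norm of the inertial term below $mD/20$. It permits weights of order $1/\alpha$, and any fixed finite list of nonnegative weights satisfies it for small $\alpha$.

**Remark 3.3 (On amicability).** For continuous $v$, the amicability inequality of [1] reads
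$$\langle v_i(s_i,\bar s_{-i})-v_i(\bar s_i,s_{-i}),\bar s_i-s_i\rangle\le c_i\|\bar s_i-s_i\|^2$$
for $\bar s$ near $s$. At an interior point $s_i$, put $\bar s_i=s_i\pm\varepsilon d$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $v_i(s_i,\bar s_{-i})=v_i(s)$. Smooth amicable games on full-dimensional sets therefore have no strategic coupling. Our results concern the extension of [1] to coupled games.

The *residual* of a trajectory is
$$\limsup_{T\to\infty}\frac1{TD^2}\sum_{t=1}^T\|s(t)-s^\star\|^2 .$$
For a rule that selects admissible weights of depth $k$, take the supremum of the residual over all games satisfying Assumption 3.1, all initial points and all choices of maximizers. The number of agents and the dimensions are unrestricted. Let $\mathcal R(\alpha,k)$ be the infimum of this quantity over all rules.

**Problem 3.4.** Determine $\mathcal R(\alpha,k)$ up to constants, and find weights that attain it.

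The answer will be
$$\Psi(\alpha,k)=\begin{cases}(\alpha\log2k)^p\,k^{p-1},&\text{if }\alpha k\log2k\le1,\\ \alpha\log(1/\alpha),&\text{otherwise.}\end{cases}$$
For small $\alpha$, the two expressions are comparable when $\alpha k\log2k\asymp1$. Replacing the threshold $1$ by another constant therefore changes $\Psi$ by at most a constant factor.

## 4 A Periodic Orbit that Inertia Cannot Break

We prescribe an orbit through its spectrum and then build the strategy sets around it. Fix a period $P$, let $\omega_0=2\pi/P$, and take $\nu_1,\dots,\nu_{P-1}\ge0$. In $\mathbb C^{P-1}$, regarded as a real Euclidean space, define
$$\Delta(t)=\big(\sqrt{\nu_n}\,e^{-\mathrm in\omega_0t}\big)_n,\qquad z(t)=\Big(\frac{\sqrt{\nu_n}\,e^{-\mathrm in\omega_0t}}{e^{-\mathrm in\omega_0}-1}\Big)_n,\qquad \varsigma(t)=z(t)+\frac{\Delta(t)}\alpha .$$
These sequences are $P$-periodic with mean zero, and
$$z(t+1)=z(t)+\Delta(t)=qz(t)+\alpha\varsigma(t).$$

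Consider the two-agent game
$$\mathcal S_1=\mathcal S_2=\operatorname{conv}\{\varsigma(t):t\in\mathbb Z\},\qquad U_i(s)=-\frac m2\|s_i\|^2-\ell\operatorname{Re}\langle \mathrm is_{-i},s_i\rangle.\tag{6}$$
Here $v_i(s)=-ms_i-\mathrm i\ell s_{-i}$. The map $(s_1,s_2)\mapsto(\mathrm is_2,\mathrm is_1)$ is a skew-symmetric isometry, so Assumption 3.1 holds. The origin is feasible, so $s^\star=0$. At the profile $(z,z)$, both agents have gradient $-Le^{\mathrm i\theta}z$.

At time $t$, we want both agents to prefer $\varsigma(t)$ to every other point $\varsigma(t+\tau)$. The gradient and the inertial term of lag $j$ contribute the margins
$$\begin{aligned}
Y_0(\tau)&=\alpha\operatorname{Re}\langle Le^{\mathrm i\theta}z(t),\varsigma(t+\tau)-\varsigma(t)\rangle,\\
Y_j(\tau)&=\alpha\operatorname{Re}\langle z(t)-z(t-j),\varsigma(t+\tau)-\varsigma(t)\rangle .
\end{aligned}$$
These are independent of $t$ and linear in $\nu$. To compute them, put
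$$r(\tau)=\langle\Delta(t),\Delta(t+\tau)\rangle=\sum_n\nu_ne^{\mathrm in\omega_0\tau},$$
$$\psi(\tau)=\operatorname{Re}\langle Le^{\mathrm i\theta}z(t),\Delta(t+\tau)\rangle=-L\sum_n\nu_n\frac{\sin(n\omega_0(\tau+\frac12)+\theta)}{2\sin(n\omega_0/2)}.\tag{7}$$
The function $\psi$ has mean zero. Using $\alpha\varsigma=\Delta+\alpha z$ and telescoping, we obtain
$$\psi(\tau)-\psi(\tau-1)=\ell\operatorname{Im}r(\tau)-m\operatorname{Re}r(\tau),\tag{8}$$
$$Y_0(\tau)\ge\psi(\tau)-\psi(0)-\alpha|\tau|\max|\psi|,\tag{9}$$
$$Y_j(\tau)=\sum_{l=1}^j\operatorname{Re}[r(\tau+l)-r(l)]+\alpha\sum_{l=1}^j\operatorname{Re}\langle\Delta(t-l),z(t+\tau)-z(t)\rangle.\tag{10}$$
Up to sign, each term of the last sum is a sum of $|\tau|$ consecutive values of $\operatorname{Re}r$.

The spectrum will have two parts. A fast part creates positive margins. A slow part uses up some of those margins to keep the orbit far from the equilibrium. The slow part relies on the next lemma, proved in Appendix A.

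**Lemma 4.1 (A power-law profile).** There are $\rho_n>0$, depending only on $\theta$, such that for all $N\ge1$,
$$\sum_{n\ge1}\rho_n\le1,\qquad\sum_{n>N}\rho_n\le N^{-\beta},\qquad\sum_{n\le N}n\rho_n\le CN^p,$$
and
$$\Theta(u):=\sum_{n\ge1}\rho_n[\sin\theta-\sin(nu+\theta)]\ge c|u|\qquad(|u|\le\pi).$$

We will choose a small constant $\eta$, then a much smaller constant $\eta'$, and finally take $\alpha$ small. Until they are fixed, $c$ and $C$ do not depend on $\eta,\eta'$. Set
$$P=\Big\lfloor\frac\eta\alpha\Big\rfloor,\qquad K=\min\Big\{k\Lambda,\Big\lfloor\frac P8\Big\rfloor\Big\},\qquad N=\Big\lfloor\frac P{2K}\Big\rfloor,\qquad b=\eta'H_KN^\beta .$$
Throughout, $0<|\tau|\le P/2$ and $\vartheta=\min\{1,|\tau|/K\}$. Note that $\alpha|\tau|\le\eta\vartheta$ and $N\omega_0\le\pi/K$.

The fast part is defined by its correlation:
$$r^{\rm f}(l)=\mathbf 1_{l=0}-\tfrac14\mathbf 1_{|l|=1}-\frac1{2P}+\frac{\mathrm i}{8l}\mathbf 1_{1\le|l|\le K}\qquad(|l|\le P/2).$$
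Its zeroth Fourier coefficient vanishes. The others are
$$\nu^{\rm f}_n=\frac1P\Big[1-\frac12\cos n\omega_0+\frac14\sum_{j=1}^K\frac{\sin jn\omega_0}j\Big],$$
which are nonnegative by (1).

The slow part is $\nu_n^{\rm s}=2b\rho_n\sin(n\omega_0/2)$ for $n\le N$, and zero otherwise. Lemma 4.1 gives
$$r^{\rm s}(0)\le Cb\omega_0N^p\le C\eta'H_K/K.\tag{11}$$
We take $\nu=\nu^{\rm f}+\nu^{\rm s}$.

**Lemma 4.2 (Margin of the gradient).** For small $\eta$ and $\eta'$,
$$Y_0(\tau)\ge m/8+cLH_K\vartheta .$$

*Proof.* For $1\le l\le P/2$, summing (8) gives
$$\begin{aligned}
\psi^{\rm f}(l)-\psi^{\rm f}(0)&=m\Big(\frac14+\frac l{2P}\Big)+\frac\ell8H_{\min\{l,K\}},\\
\psi^{\rm f}(-l)-\psi^{\rm f}(0)&=m\Big(1-\frac14\mathbf 1_{l\ge2}-\frac l{2P}\Big)+\frac\ell8H_{\min\{l-1,K\}}.
\end{aligned}$$
Both values lie between $m/8+cLH_{\min\{l,K\}}$ and $2LH_K$. Since $\psi^{\rm f}$ has mean zero, $|\psi^{\rm f}|\le2LH_K$. Since $H_l/l$ decreases, $H_{\min\{|\tau|,K\}}\ge H_K\vartheta$. Hence (9) yields
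$$Y_0^{\rm f}(\tau)\ge m/8+(c-2\eta)LH_K\vartheta .$$

Let $\Theta_N$ be the $N$th partial sum of $\Theta$. By (7) and (9),
$$Y_0^{\rm s}(\tau)\ge Lb\big[\Theta_N(\omega_0\tau+\omega_0/2)-\Theta_N(\omega_0/2)-\alpha|\tau|\big].$$
We bound the bracket in two ways. The function $\Theta_N$ is $CN^p$-Lipschitz and $\alpha\le\omega_0$, so the bracket is at least
$$-CN^p\omega_0|\tau|\ge-CN^{-\beta}|\tau|/K.$$
It is also at least
$$\Theta(\omega_0\tau)-\alpha|\tau|-2N^{-\beta}-CN^p\omega_0\ge-CN^{-\beta},$$
because $\Theta(\omega_0\tau)\ge c\omega_0|\tau|\ge\alpha|\tau|$ for small $\eta$. Thus $Y_0^{\rm s}(\tau)\ge-C\eta'LH_K\vartheta$. Adding the two parts proves the claim. ∎

**Lemma 4.3 (Margin of the inertia).** For small $\eta'$ and $1\le j\le\min\{k,P-1\}$,
$$Y_j(\tau)\ge-\alpha j\,\big[2+C(\eta'/\eta)H_K\vartheta\big].$$

*Proof.* We begin with the fast part of (10). The constant $-1/(2P)$ cancels in the first sum. What remains compares two windows of length $j$ in $\mathbb Z/P\mathbb Z$, where $0$ has weight $1$ and $\pm1$ have weight $-1/4$.

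The window $\{1,\dots,j\}$ has weight at most $-1/4$. The shifted window has positive weight if it contains $0$. Otherwise it does not contain $1$, and it contains $-1$ only when $\tau\equiv-j-1$. The first sum is therefore at least $\frac14\mathbf 1_{\tau\not\equiv-j-1}$.

The positive and negative parts of $\operatorname{Re}r^{\rm f}$ each have mass at most $1$ over a period. Hence the second term of (10) is at least $-\alpha j$.

For the slow part, $|r^{\rm s}|\le r^{\rm s}(0)$ and
$$|r^{\rm s}(\tau+l)-r^{\rm s}(l)|\le r^{\rm s}(0)\min\{2,N\omega_0|\tau|\}\le\pi r^{\rm s}(0)\vartheta .$$
Together with (11), these estimates give
$$Y_j(\tau)\ge\tfrac14\mathbf 1_{\tau\not\equiv-j-1}-\alpha j-C\eta'\frac{jH_K}K\vartheta.\tag{12}$$

If $K=\lfloor P/8\rfloor$, then $1/K\le C\alpha/\eta$, and (12) proves the claim.

Otherwise $K=k\Lambda$, so $jH_K/K\le C$. If $\tau\not\equiv-j-1$, then (12) gives $Y_j(\tau)\ge-\alpha j$ for small $\eta'$. In the remaining case $\tau=-j-1$. The first sum in (10) then vanishes exactly, because $\operatorname{Re}r$ is even. The second term is at least $-\alpha j[1+(j+1)r^{\rm s}(0)]\ge-2\alpha j$. ∎

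**Theorem 4.4 (One orbit for all admissible weights).** There is $\alpha_0>0$, depending only on $L/m$, with the following property. For every $\alpha\le\alpha_0$ and $1\le k\le\infty$, there are a game (6) with $P\le1/\alpha$ and an initial point such that all admissible weights of depth $k$ produce the same periodic trajectory of (4). All maximizers along it are unique, and
$$\|s(t)-s^\star\|^2\ge cD^2\Psi(\alpha,k)\qquad\text{for all }t\ge0.$$

*Proof.* Start from $s(0)=(z(0),z(0))$, and suppose that both agents have followed $z$ up to time $t$. Then $s_i(t-j)=z(t-j')$, where $j'$ is the remainder of $\min\{j,t\}$ modulo $P$. In particular, $\alpha j'\le\min\{\alpha j,1\}$. Lags with $j'=0$ contribute nothing. By (5) and Lemmas 4.2 and 4.3,
$$\begin{aligned}
\alpha\operatorname{Re}\langle\phi_i(t),\varsigma(t)-\varsigma(t+\tau)\rangle&=Y_0(\tau)+\sum_{j:\,j'\ne0}\gamma_{i,j}(t)Y_{j'}(\tau)\\
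&\ge\frac m8-\frac m{10}+\Big(c-C\frac{\eta'}\eta\Big)LH_K\vartheta .
\end{aligned}$$
Fix $\eta'/\eta$ small enough that the last term is nonnegative. Then $\varsigma(t)$ is the unique maximizer for both agents, which completes the induction.

Next, $\|\Delta(t)\|^2=r(0)\le2$. Since $z$ has mean zero, $\|z(t)\|\le\sqrt2P$. Thus $\|\varsigma(t)\|\le3/\alpha$ and $D\le C/\alpha$. The first coordinate of $z$ gives
$$\|z(t)\|^2\ge\frac{\nu_1^{\rm s}}{4\sin^2(\omega_0/2)}\ge\frac{b\rho_1}{\omega_0}.$$
With $\eta$ and $\eta'$ now fixed, it follows that
$$\|s(t)\|^2/D^2\ge c\,\alpha H_K(\alpha K)^{-\beta}.$$
For either possible value of $K$, the right side is comparable to $\Psi(\alpha,k)$. ∎

**Remark 4.5 (On the logarithm).** The factor $H_K$ comes from the imaginary part of $r^{\rm f}$. By (8), the skew coupling of the game turns that part into a positive margin. By (10), the inertial margins do not depend on it. In contrast, if $v$ is the gradient of a potential, the usual Frank–Wolfe descent inequality gives a residual of at most $\alpha L/m$ with no inertia.

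## 5 An Optimal Inertial Term

In this section $k$ is finite, $K=k\Lambda$, and $\alpha K\le1$.

**Definition 5.1 (Multiscale inertia).** For a constant $c_1$ fixed in Lemma 5.5, let
$$G(X)=\sum_lG_lX^l=c_1L\Big[\Lambda+\Lambda\Phi_k(X)+\sum_{n\le k,\ n\text{ dyadic}}\Phi_n(X)\Big].$$
Put $g_l=q^{1+l/2}G_l$. Every agent uses the constant weights $\gamma_j=g_j-g_{j+1}$, $1\le j\le k$.

These weights are nonnegative, and $\gamma_j\asymp L(1/j+\Lambda/k)$ for $j<k$. Moreover,
$$\sum_jj\gamma_j\le G(1)\le3c_1LK.$$
From now on we require
$$\alpha K\le c_0:=\min\Big\{\frac12,\frac m{60c_1L}\Big\}.\tag{13}$$
Then $\alpha G(1)\le m/20$, so the weights are admissible.

We analyze the past of a trajectory with exponential weights. Let $B$ be the backward shift on bounded sequences indexed by $t\le0$, and put
$$Z=1-qB,\qquad\zeta=1-\sqrt q\,e^{\mathrm i\omega}.$$
For $|\omega|\le\pi$,
$$\tfrac12\max\{\alpha,|\omega|\}\le|\zeta|\le2,\qquad2\operatorname{Re}\zeta=\alpha+|\zeta|^2.\tag{14}$$
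For a bounded sequence $x$ of real vectors, define
$$\hat x(\omega)=\sum_{t\le0}q^{-t/2}x(t)e^{\mathrm i\omega t}+\sum_{t>0}q^{t/2}x(0)e^{\mathrm i\omega t}.$$
Then
$$x(0)=\int\hat x,\qquad\sum_{t\le0}q^{-t}\|x(t)\|^2\le\int\|\hat x\|^2.\tag{15}$$
The following identity is proved in Appendix A.

**Lemma 5.2 (Weighted Parseval identity).** Let $f(B)=\sum_{j\ge0}f_jB^j$ have real coefficients with $\sum_j|f_j|q^{-j/2}<\infty$. For bounded $x$ and $y$,
$$\sum_{t\le0}q^{-t}\langle Zx(t),f(B)y(t)\rangle=\int\bar\zeta\,f(q^{-1/2}e^{\mathrm i\omega})\,\langle\hat y,\hat x\rangle .$$

In particular, $M(Z)$ acts with symbol $M(\zeta)$. The filter
$$\mathcal H=(1-B)\sum_{l\ge0}g_lB^l=(Z-\alpha)\,G(\sqrt q\,B)$$
acts with symbol $(\zeta-\alpha)G(e^{\mathrm i\omega})$.

Now fix a trajectory and a final time $T\ge0$. For $t\le0$, set
$$x(t)=s(T+t)-s^\star,\qquad y(t)=v(s^\star)-v(s(T+t)),\qquad w(t)=\frac{y(t)-mx(t)}\ell .$$
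For a multiplier $M$, we will bound
$$Q(M)=\sum_{t\le0}q^{-t}\big\langle Zx(t),\,M(Z)(y+\mathcal Hx)(t)\big\rangle$$
from above using the maximization in (4), and from below using monotonicity. Write
$$V_0=\max_{s\in\mathcal S}\langle v(s(0)),s-s(0)\rangle .$$

**Lemma 5.3 (Upper bound from the better response).** Suppose $\|e(t)\|\le\bar e$ for all $t$, and put $\delta=(L+g_0)\alpha D^2+\bar eD$. Every multiplier satisfies
$$Q(M)\le M(1)\,\delta+M(\alpha)\,q^TV_0 .$$

*Proof.* Extend $\sigma$ by $s(0)$ to negative times. Put
$$\tilde\sigma(t)=\sigma(T+t-1)-s^\star,\qquad\tilde\phi=v(s^\star)-y-\mathcal Hx,\qquad h(t)=\max_{s\in\mathcal S}\langle\tilde\phi(t),s-s^\star\rangle\ge0.$$
Then $Zx=\alpha\tilde\sigma$. Since $\langle\tilde\sigma(t),v(s^\star)\rangle\le0$,
$$Q(M)\le-\alpha\sum_{t\le0}q^{-t}\langle\tilde\sigma(t),M(Z)\tilde\phi(t)\rangle.\tag{16}$$

Let $t>-T$ and $t'=T+t-1$. Summation by parts gives
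$$\mathcal Hx(t)=g_0[s(t'+1)-s(t')]+\sum_j\gamma_j[s(t')-s(t'-j)].$$
Thus $\|\tilde\phi(t)-\phi(t')\|\le\delta/D$, and hence $\langle\tilde\sigma(t),\tilde\phi(t)\rangle\ge h(t)-\delta$. Also $\langle\tilde\sigma(t),\tilde\phi(t-j)\rangle\le h(t-j)$ for every $j$. By (3),
$$\langle\tilde\sigma(t),M(Z)\tilde\phi(t)\rangle\ge M(Z)h(t)-M(1)\delta .$$
For $t\le-T$ the whole past is constant, and the left side equals $M(Z)h(t)-M(\alpha)V_0$.

Finally, (3) gives
$$\sum_{t\le0}q^{-t}M(Z)h(t)=\sum_{t\le0}q^{-t}h(t)\sum_{j>-t}a_j\ge0.\tag{17}$$
Substituting these relations in (16) proves the claim. ∎

The next lemma allows us to treat a nonlinear $v$ in the frequency domain.

**Lemma 5.4 (Monotonicity in the frequency domain).** Let $M$ be a multiplier and $\Gamma=\bar\zeta M(\zeta)$. Then
$$\int\operatorname{Re}\Gamma\,\|\hat w\|^2\le\int\operatorname{Re}\Gamma\,\|\hat x\|^2,\tag{18}$$
$$\int\Gamma\langle\hat y,\hat x\rangle\ge\int\Big[m\operatorname{Re}\Gamma\,\|\hat x\|^2-\ell\,|\operatorname{Im}\Gamma|\,\|\hat x\|\|\hat w\|\Big].\tag{19}$$

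*Proof.* For arbitrary bounded sequences $x',y'$, Lemma 5.2 and summation by parts give
$$\int\Gamma\langle\hat y',\hat x'\rangle=\sum_{t\le0}q^{-t}\big\langle x'(t),\,M(Z)y'(t)-\mathbf 1_{t<0}M(Z)y'(t+1)\big\rangle .$$
The matrix of this form is absolutely summable. Apart from the factor $q^{-t}$, its nonzero off-diagonal entries are of the forms $-M(1)$, $-a_jq^j$ and $-a_jq^j+a_{j+1}q^{j+1}$. By (3), all are nonpositive. The row sums are $0$ or $M(\alpha)$. The column sums are $\alpha q^{-t}\sum_{j>-t}a_j\ge0$, by the identity in (17).

The symmetric part of the form can therefore be written as
$$\int\operatorname{Re}\Gamma\,\langle\hat y',\hat x'\rangle=\sum_{t<t'}\kappa_{tt'}\langle x'(t)-x'(t'),y'(t)-y'(t')\rangle+\sum_t\kappa_t\langle x'(t),y'(t)\rangle,$$
with nonnegative coefficients $\kappa_{tt'},\kappa_t$.

By Assumption 3.1, $w(t)$ is obtained from $x(t)$ by a fixed monotone map that vanishes at zero. This map is $1$-Lipschitz, because any corresponding increments $d_x,d_y$ satisfy
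$$\|d_y-md_x\|^2\le(L^2-m^2)\|d_x\|^2=\ell^2\|d_x\|^2 .$$
Applying these properties term by term gives (18) and $\int\operatorname{Re}\Gamma\langle\hat w,\hat x\rangle\ge0$. Since $y=mx+\ell w$, inequality (19) follows. ∎

We use two multipliers. The first controls time scales shorter than $K$ with the help of the inertia. The second controls longer time scales. With $\varepsilon=p\beta$, put
$$u=\frac\zeta{1+K\zeta},\qquad M_1=Ku,\qquad M_2=\big(u^{-\beta}+\alpha^\varepsilon u^{-\beta-\varepsilon}\big)^{-1}.$$
Both are multipliers by Section 2.3. By (14), $\operatorname{Re}u>0$ and $\alpha/3\le|u|\le1/K$. It follows that
$$|u|^\beta/4\le|M_2|\le|u|^\beta .$$
Define also
$$E=|\zeta|^2\big(\Lambda+\min\{K,1/|\zeta|\}\big),\qquad I=\int E\|\hat x\|^2,$$
and note that $K|\zeta||u|\le E$.

**Lemma 5.5 (Lower bounds at two scales).** If $c_1$ is large enough in terms of $L/m$, then
$$Q(M_1)\ge\frac m{20}I,\qquad Q(M_2)\ge cL\int\alpha^\varepsilon|u|^{1+\beta-\varepsilon}\|\hat x\|^2-CLK^{-\beta}I .$$

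*Proof.* **Step 1: comparing $w$ with $x$.** Consider the multiplier
$$M_0=\Lambda\zeta+\sum_{n\le K,\ n\text{ dyadic}}\frac{n\zeta}{1+n\zeta}.$$
It satisfies
$$\frac{\operatorname{Re}(\bar\zeta M_0)}{|\zeta|^2}=\Lambda+\sum_n\frac{n+n^2\operatorname{Re}\zeta}{|1+n\zeta|^2}.$$
By (14) and $\alpha n\le1$, each of the $O(\Lambda)$ summands is at most $1+2n/(1+n^2|\zeta|^2)$. The largest dyadic $n\le\min\{K,2/|\zeta|\}$ contributes at least $n/9$. Hence $\operatorname{Re}(\bar\zeta M_0)\asymp E$, and (18) gives
$$\int E\|\hat w\|^2\le CI.\tag{20}$$

**Step 2: the inertial term.** Write $G=G(e^{\mathrm i\omega})$. If $|\omega|\le\pi/k$, then (2) gives $\Lambda\operatorname{Re}\Phi_k\ge K/5$. Otherwise some dyadic $n\le k$ has $\pi/2<n|\omega|\le\pi$, and then $\operatorname{Re}\Phi_n\ge1/(\pi|\omega|)$. With (14), this yields
$$|\zeta|^2\operatorname{Re}G\ge c_1LE/10 .$$
For any multiplier, $\operatorname{Im}M\cdot\operatorname{Im}G\le0$, so $\operatorname{Re}(MG)\ge\operatorname{Re}M\operatorname{Re}G$. The contribution of $\mathcal Hx$ to $Q(M)$ is therefore
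$$\int\operatorname{Re}\big[\bar\zeta M(\zeta-\alpha)G\big]\|\hat x\|^2\ge\int\Big[\frac{c_1L}{10}E\operatorname{Re}M-\alpha G(1)|\zeta||M|\Big]\|\hat x\|^2.\tag{21}$$

**Step 3: the multiplier $M_1$.** Put $\chi=|M_1|$ and $I'=\int\chi^2E\|\hat x\|^2$. The symbol $\Gamma=K|\zeta|^2/(1+K\zeta)$ satisfies $\operatorname{Re}\Gamma\ge0$ and $|\operatorname{Im}\Gamma|\le\chi E$.

If $K|\zeta|\le1$, then $\operatorname{Re}\Gamma\ge K|\zeta|^2/4\ge E/8$. Otherwise $\chi\ge1/2$. In both cases $\operatorname{Re}\Gamma\ge(1/8-\chi^2)E$. By (19), (20) and the Cauchy–Schwarz inequality,
$$\int\Gamma\langle\hat y,\hat x\rangle\ge\frac m8I-mI'-C\ell\sqrt{II'}\ge\frac m{10}I-C_1LI',$$
where $C_1$ does not depend on $c_1$. Fix $c_1=10C_1$.

We have $\operatorname{Re}M_1=\chi^2\operatorname{Re}(1+1/(K\zeta))\ge\chi^2$ and $|\zeta||M_1|\le E$. Thus (21) is at least $C_1LI'-mI/20$. Adding the two contributions proves the first claim.

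**Step 4: the multiplier $M_2$.** For $a\in\mathbb C$, let
$$J(a)=m\operatorname{Re}a-\ell|\operatorname{Im}a|=L|a|\cos(\theta+|\arg a|).$$
This function is superadditive and positively homogeneous. Since $\zeta=u+K\zeta u$,
$$\Gamma=\bar\zeta M_2=|M_2|^2\,\overline{\big(u^p+\alpha^\varepsilon u^{p-\varepsilon}\big)}+K\bar\zeta\bar uM_2 .$$
The identity $\theta+p\pi/2=\pi/2$ gives
$$J(u^p)\ge0,\qquad J(u^{p-\varepsilon})\ge L\sin(\varepsilon\pi/2)\,|u|^{p-\varepsilon}.$$
The last term of $\Gamma$ has modulus at most $K^{-\beta}E$. Hence
$$J(\Gamma)\ge cL\alpha^\varepsilon|u|^{1+\beta-\varepsilon}-LK^{-\beta}E .$$
By (19), (18) and the arithmetic–geometric mean inequality,
$$\int\Gamma\langle\hat y,\hat x\rangle\ge\frac12\int J(\Gamma)\big(\|\hat x\|^2+\|\hat w\|^2\big).$$
With (20), this gives the claimed lower bound for the contribution of $y$. The contribution (21) is at least $-CLK^{-\beta}I$, because
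$$\alpha G(1)|\zeta||M_2|\le CL\alpha|u|^{-p}E\le CL\alpha^\beta E\le CLK^{-\beta}E .\qquad∎$$

**Theorem 5.6 (Convergence with multiscale inertia).** Suppose that Assumption 3.1 and (13) hold, that the weights are those of Definition 5.1, and that $\|e(t)\|\le\bar e$. Put
$$W(T)=(1-\alpha)^T\frac{V_0}L+\frac{\alpha\Lambda D^2+\bar eD/L}{(\alpha k\Lambda)^{1-p}} .$$
Every trajectory of (4) satisfies, for all $T\ge0$,
$$\alpha\sum_{j\ge0}(1-\alpha)^j\|s(T-j)-s^\star\|^2\le CW(T),\tag{22}$$
$$\|s(T)-s^\star\|^2\le C\big[1+(\alpha k\Lambda)^{1-p}\Lambda\big]W(T).\tag{23}$$

*Proof.* We have $g_0\le CL\Lambda$ and
$$M_1(1)\le1,\qquad M_1(\alpha)\le\alpha K,\qquad M_2(1)\le K^{-\beta},\qquad M_2(\alpha)\le\alpha^\beta .$$
Applying Lemmas 5.3 and 5.5, first to $M_1$ and then to $M_2$, gives
$$I\le C(\alpha K)^\beta W(T),\qquad\int\alpha^\varepsilon|u|^{1+\beta-\varepsilon}\|\hat x\|^2\le C\alpha^\beta W(T).\tag{24}$$
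Since $|u|\ge\alpha/3$, the second bound and (15) prove (22).

For (23), split $x(0)=\int\hat x$ according to whether $K|\zeta|\le1$. On that set $|u|\ge|\zeta|/2$, and on its complement $E\ge|\zeta|$. Because $\varepsilon<\beta$, (14) gives
$$\int_{K|\zeta|\le1}\alpha^{-\varepsilon}|u|^{-1-\beta+\varepsilon}\le C\alpha^{-\beta},\qquad\int_{K|\zeta|>1}\frac1E\le C\Lambda .$$
The Cauchy–Schwarz inequality and (24), applied on each part, complete the proof. ∎

**Remark 5.7 (On distributed communication).** The inertial term uses only an agent's own past. Suppose that strategies are relayed over a strongly connected directed graph of diameter $d$, one hop per step, and that initial estimates are exact. Each agent then knows the profile to within $d\alpha D$, so $\bar e\le\sqrt n\,Ld\alpha D$. This multiplies the steady-state term of $W$ by at most $1+\sqrt n\,d/\Lambda$.

## 6 The Trade-off Between Step Size and Memory

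We can now answer Problem 3.4.

**Theorem 6.1 (Optimal residual).** Let $0<m<L$. For all $\alpha$ below a threshold depending only on $L/m$, and all $1\le k\le\infty$, the best worst-case residual under admissible inertia of depth $k$ satisfies
$$\mathcal R(\alpha,k)\asymp\Psi(\alpha,k).$$

*Proof.* Theorem 4.4 gives the lower bound.

For the upper bound, note that a bounded sequence and its exponential moving average have asymptotically equal Cesàro means. If $\alpha k\Lambda\le c_0$, then (22) bounds the residual by $C(\alpha\Lambda)^pk^{p-1}$.

Otherwise, use the largest depth $k'$ with $\alpha k'\Lambda_{k'}\le c_0$. Then $\alpha k'\Lambda_{k'}\ge c_0/4$ and $\Lambda_{k'}\asymp\log(1/\alpha)$, so (22) gives $C\alpha\log(1/\alpha)$. ∎

For the algorithm of [1], the size condition can be dropped from the lower bound.

**Corollary 6.2 (No tuning improves one-step inertia).** For every small common step $\alpha$ and all constant gains $\mu_i,\lambda_i>0$, the centralized algorithm of [1] has residual at least $c\alpha^p$ from some initial point of some two-agent game satisfying Assumption 3.1.

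*Proof.* If the weights are admissible, apply Theorem 4.4. Otherwise some agent $i$ has $\gamma_{i,1}>m/(20\alpha)$. Give both agents the strategy set $[-1,1]$ and the utility $-\frac m2(s_i-\frac1{20})^2$. Start them at $-a$, where $a=\alpha/(2-\alpha)$.

From $-a$, agent $i$ chooses $1$ and moves to $a$. There
$$\phi_i=m\big(\tfrac1{20}-a\big)-2a\gamma_{i,1}<0,$$
so it chooses $-1$ and returns to $-a$. This repeats forever, and the residual is bounded below by a constant. ∎

Robust utilities need not be smooth. The next example adapts Nesterov's observation that Frank–Wolfe can fail on nonsmooth objectives [16]. It shows that the Lipschitz hypothesis cannot simply be dropped, whatever the depth.

**Proposition 6.3 (Inertia does not repair nonsmoothness).** There is a one-agent distributionally robust game with a strongly concave utility and the following property. For every $\alpha$, some trajectory of (4) stays at distance at least $1$ from the equilibrium under all nonnegative weights, of any depth and any finite total size.

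*Proof.* On the triangle with vertices $(\pm1,0)$ and $(0,1)$, take
$$U((x_1,x_2);\xi)=\xi x_1+x_2/2-\|x\|^2/4,\qquad\xi\in[-1,1].$$
With Wasserstein radius $2$, the robust utility is $-|x_1|+x_2/2-\|x\|^2/4$. Its maximizer is $(0,1)$.

Start at $(a,0)$, with $a=\alpha/(2-\alpha)$. At $(\pm a,0)$ the gradient is $(\mp(1+a/2),1/2)$. As long as the past consists of these two points, the inertial term adds a nonnegative multiple of $(\mp1,0)$. The unique maximizer in (4) is then $(\mp1,0)$, and the next iterate is $(\mp a,0)$. ∎

## 7 Conclusion

For strongly monotone Lipschitz games, admissible inertia of depth $k$ reduces the worst-case mean-square error by a factor of order $k^{1-p}/(\log2k)^p$, until the error reaches order $\alpha\log(1/\alpha)$. Constant weights are optimal, and adapting them gains at most a constant factor. By (23), the same order holds for the last iterate when $(\alpha k\Lambda)^{1-p}\Lambda$ is bounded. At larger depths our last-iterate bound loses at most one logarithm.

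The lower bound uses a dimension of order $1/\alpha$, so better bounds may hold in fixed dimension. We have not treated unequal step sizes, negative or matrix-valued weights, or weights that violate (5), apart from the cases in Corollary 6.2 and Proposition 6.3.

## Appendix A. Auxiliary proofs

**Proof of Lemma 4.1.** Write $1-(1-X)^\beta=\sum_{n\ge1}A_nX^n$. The coefficients are positive and sum to one. They satisfy
$$\sum_{n>N}A_n=\prod_{n=1}^N\Big(1-\frac\beta n\Big)\le(N+1)^{-\beta},\qquad nA_n=\beta\prod_{j<n}\Big(1-\frac\beta j\Big)\le\beta n^{-\beta}.$$
Set $\rho_1=A_1-\varepsilon_0$ and $\rho_n=A_n$ for $n\ge2$, where $0<\varepsilon_0<\beta$. The three summation bounds follow.

For $0\le u\le2\pi$, we have $1-e^{\mathrm iu}=2\sin(u/2)e^{\mathrm i(u-\pi)/2}$. Since $\theta=\beta\pi/2$,
$$\begin{aligned}
\Theta(u)&=\operatorname{Im}\big[e^{\mathrm i\theta}(1-e^{\mathrm iu})^\beta\big]+\varepsilon_0[\sin(u+\theta)-\sin\theta]\\
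&=(2\sin(u/2))^\beta\sin(\beta u/2)+\varepsilon_0[\sin(u+\theta)-\sin\theta].
\end{aligned}$$
The first term is nonnegative. On some interval $[0,u_0]$, with $u_0$ independent of $\varepsilon_0$, the second is at least $\frac12\varepsilon_0u\cos\theta$. On $[u_0,2\pi]$, the first term is at least $c'(2\pi-u)$ for some $c'>0$, and the second is at least $-\varepsilon_0(2\pi-u)$. Choosing $\varepsilon_0\le c'/2$ and using periodicity proves the claim. ∎

**Proof of Lemma 5.2.** By the definition of $\hat x$, the function $\zeta\hat x$ is the Fourier transform of $q^{-t/2}Zx(t)\mathbf 1_{t\le0}$. The same holds for $y$.

On bounded sequences, $f(B)y=f(B)Z^{-1}(Zy)$. The filter $f(B)Z^{-1}$ is causal, so its output at times $t\le0$ is unaffected by extending $Zy$ by zero. Multiplying sequences by $q^{-t/2}$ replaces $B$ by $q^{-1/2}B$. The rescaled filter has summable coefficients and symbol $f(q^{-1/2}e^{\mathrm i\omega})/\zeta$. Parseval's theorem now gives the identity. ∎

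## References

[1] N. Mandal and S. Martínez. Distributionally robust Nash equilibrium seeking with partial observations and distributed communication. arXiv:2605.15534, 2026.

[2] J. H. Hammond. *Solving Asymmetric Variational Inequality Problems and Systems of Equations with Generalized Nonlinear Programming Algorithms*. PhD thesis, MIT, 1984.

[3] G. Gidel, T. Jebara and S. Lacoste-Julien. Frank–Wolfe algorithms for saddle point problems. *AISTATS*, 2017.

[4] Y.-W. Chen, C. Kizilkale and M. Arcak. Solving monotone variational inequalities with best response dynamics. arXiv:2409.09961, 2024.

[5] M. Hough. Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.

[6] T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.

[7] R. Rahimi Baghbadorani, P. Mohajerin Esfahani and S. Grammatico. A Frank–Wolfe algorithm for strongly monotone variational inequalities. arXiv:2510.03842, 2025.

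[8] High-dimensional geometry and smoothed complexity of Frank–Wolfe dynamics. arXiv:2612.49211.

[9] R. O'Shea. An improved frequency time domain stability criterion for autonomous continuous systems. *IEEE Transactions on Automatic Control*, 12, 1967.

[10] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.

[11] P. Seiler and J. Carrasco. Construction of periodic counterexamples to the discrete-time Kalman conjecture. arXiv:2009.02468, 2020.

[12] A. Kharitenko and C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.

[13] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[14] A. Zygmund. *Trigonometric Series*. Cambridge University Press, 3rd edition, 2002.

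[15] R. L. Schilling, R. Song and Z. Vondraček. *Bernstein Functions: Theory and Applications*. De Gruyter, 2nd edition, 2012.

[16] Yu. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. *Mathematical Programming*, 171, 2018.
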